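\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\de}{\bm{\delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Matrix-Valued Kernels on Metric Graphs:\\ the Optimal Order of Monotonicity}
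\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Filosi, Porcu, Emery, Agostinelli and Alegr\'ia introduced a $p\times p$ matrix-valued metric on graphs with Euclidean edges and proved that completely monotone functions turn it into covariance kernels. We show that, on a graph with $N$ edges, monotonicity of order $CpN$ is enough. The constant $C$ is absolute: it does not depend on the cycles, the edge lengths or the parameters of the metric. More generally, the matrix-valued models built for the $\ell_1$ distance in dimension $CpN$ are all valid. The order $pN$ is optimal for every graph without vertices of degree two. The exponential model can be cut off at distance $(1+o(1))\log(pN)$, and here the leading constant is optimal too. Finally, the power $\theta$ of the resistance metric is a variogram for all $\theta\le 1+1/(83N)$, and the order $1/N$ cannot be improved.
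\end{abstract}

\section{Introduction}
\subsection{Context: Isotropic Kernels on Networks}
Anderes, M{\o}ller and Rasmussen \cite{AMR} extended the resistance metric to all points of a graph with Euclidean edges, and proved that its completely monotone functions are covariances. Filosi et al.\ \cite{F} took this theory to $p$-variate Gaussian fields. They built a matrix-valued metric $\mat D$ whose diagonal entries are the resistance metric. Their main result \cite[Theorems 3.1 and 3.2]{F} states that the kernels
\begin{equation}\label{eq:source}
\psi\big(\xi\,g(\mat D)\big)\qquad\text{and}\qquad
\Big[\int_0^\infty \exp(-\xi D_{ij}^\theta)\,F_{ij}(\dd\xi)\Big]_{i,j=1}^p
\end{equation}
are positive semidefinite when $\psi$ is completely monotone, $g$ is a Bernstein function, $\xi>0$, $0<\theta\le1$ and $\mat F$ is a positive semidefinite matrix-valued measure.

More is known on trees. A tree with at most $2m$ leaves embeds in $\R^m$ with the $\ell_1$ distance, which yields compactly supported models for the scalar path metric \cite[Theorems 4 and 5]{AMR}, \cite[Section 4]{F}. Later work has mostly changed the metric or given up isotropy. Bolin and Simas \cite{BS} compose completely monotone functions with a new family of metrics. Alegr\'ia constructs non-stationary kernels, including matrix-valued ones \cite{A1}, and recovers the Euclidean models on trees through a Hausdorff-type distance \cite{A2}.

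\subsection{Challenge}
We keep the metric $\mat D$ and ask how far the hypotheses in \eqref{eq:source} can be relaxed on a graph of a given size. There are two obstacles.
\begin{enumerate}
\item Once the graph has a cycle, it embeds in no finite-dimensional $\ell_1$ space (Appendix \ref{app:B}). The argument used for trees is then unavailable.
\item The exponential kernel degenerates when edges shrink or when the $p$ components become strongly coupled. A perturbation of it stays valid only if it degenerates in the same way.
\end{enumerate}

\subsection{Our Results: Road Map}
Let $N$ be the number of edges.
\begin{enumerate}
\item Every function within distance $c_0/(pN)$ of $\ee^{-t}$, in a weighted $C^3$ norm, can be composed with $\mat D$ (Theorem \ref{th:stab}).
\item Hence the $\ell_1$ models of dimension $m\ge C_0pN$ can be composed with $\mat D$ on any graph (Theorem \ref{th:main}). This is our main result. It contains \eqref{eq:source}, and shows that only $O(pN)$ derivatives of $\psi$ and $g$ need a prescribed sign (Corollary \ref{cor}).
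\item For the resistance metric itself, the range $\theta\le1$ extends to $\theta\le1+1/(83N)$ (Theorem \ref{th:power}).
\item The orders $pN$ and $1/N$ are optimal (Theorem \ref{th:opt}).
\end{enumerate}
The central step is a lower bound for the exponential kernel whose constant does not depend on the graph. It adapts the integration by parts behind Mermin's classical version of the Bogoliubov inequality \cite{M}.

Section \ref{sec:back} fixes the setting, Sections \ref{sec:res} and \ref{sec:opt} state the results, and Section \ref{sec:con} discusses their limits. The proofs are in Appendix \ref{app:A}, and Appendix \ref{app:B} treats an example.

\section{Mathematical Background}\label{sec:back}
\subsection{Notation}
Throughout, $p\ge2$ and $\G$ is a graph with Euclidean edges in the sense of \cite{F}. That is, $(V,E)$ is a finite, simple, connected graph, and each edge $e$ is identified with a segment $[0,\ell]$, where $\ell=\ell(e)>0$. We put $n=|V|$ and $N=|E|$. Derivatives and integrals on $\G$ refer to arc length. We write $x\lesssim y$ if $x\le Cy$ for an \emph{absolute} constant $C$. Scalar functions act on $\mat D$ entry by entry.

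For a symmetric kernel $k$ and a finitely supported signed measure $\mu$ on $\G$, let
\[
k[\mu]=\iint k(u,v)\,\mu(\dd u)\mu(\dd v),\qquad \gamma_k(u,v)=k(u,u)+k(v,v)-2k(u,v).
\]
The kernel is positive semidefinite if $k[\mu]\ge0$ for all $\mu$, and conditionally negative semidefinite if $k[\mu]\le0$ whenever $\mu(\G)=0$. A matrix-valued kernel is regarded as a kernel on $\G\times\{1,\dots,p\}$. A \emph{mixing measure} is a finite Borel measure on $[0,\infty)$ with values in the real symmetric positive semidefinite $p\times p$ matrices.

\subsection{Metrics}
Let $\mat L$ be the Laplacian matrix with weights $1/\ell(e)$, and let $\Sig$ be its Moore--Penrose inverse. If $u$ has coordinate $s$ on an edge, let $\de_u\in\R^V$ have entries $1-s/\ell$ and $s/\ell$ at the endpoints $0$ and $\ell$, and zeros elsewhere. Let $b(u,v)=s\wedge t-st/\ell$ if $u,v$ have coordinates $s,t$ on the same edge, and $b(u,v)=0$ otherwise. Thus $b$ is the covariance of independent Brownian bridges. The resistance metric is
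\[
d(u,v)=(\de_u-\de_v)^\top\Sig\,(\de_u-\de_v)+\gamma_b(u,v).
\]
It is a metric bounded by the shortest-path distance \cite{AMR,BF}. In particular, the distance $R_e$ between the endpoints of $e$ is at most $\ell$, and within $e$
\begin{equation}\label{eq:edge}
d(s,t)=|s-t|-\varrho\,(s-t)^2,\qquad \varrho=(\ell-R_e)/\ell^2\in[0,1/\ell].
\end{equation}

\begin{definition}
A mapping $\mat D:\G\times\G\to\R^{p\times p}$ is an \emph{admissible metric} if
\[
D_{ii}=d,\qquad D_{ij}=d+2c\quad(i\ne j),\qquad c(u,v)=\de_u^\top\mat Y\de_v+(1-\beta)\,b(u,v),
\]
where $\beta\in[0,1]$ and $\mat Y$ is a symmetric positive semidefinite matrix such that $\bm x^\top\mat Y\bm x\le\bm x^\top\Sig\bm x$ for all $\bm x\perp\one_n$.
\end{definition}

As in \cite{F}, no triangle inequality is claimed for the off-diagonal entries. The choice $\mat Y=\mat 0$, $\beta=1$ gives $D_{ij}=d$ for all $i,j$. The metric of \cite{F}, which we denote by $\mat D^{\alpha,\beta}$, has parameters $\alpha>0$ and $\beta\in[0,1]$. It is the pseudo-variogram of a field whose bridges have correlation $\beta$, and whose vertex values have a precision matrix with off-diagonal blocks $-\alpha\mat I$ and diagonal blocks
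\[
\mat Q=\tfrac12\Big(\mat L+\alpha(p-2)\mat I+\sqrt{(\mat L-\alpha p\mat I)^2+4\alpha\mat L}\Big).
\]

\begin{proposition}\label{pr:adm}
The metric $\mat D^{\alpha,\beta}$ is admissible, with $\mat Y=(\mat Q+\alpha\mat I)^{-1}$. The eigenvalues of $\mat Y$ lie in $(0,1/(\alpha p)]$.
\end{proposition}

\subsection{Classes of functions}
For $m\ge2$, let $\omega_m$ be the function obtained from $t\mapsto\int_{-1}^1\ee^{\ii tx}(1-x^2)^{m-2}\dd x$ by applying $f\mapsto\int_t^\infty f$ a total of $m-1$ times and normalising so that $\omega_m(0)=1$. Let $\Lambda_m^p$ be the class of mappings
\[
\bm\Psi(t)=\int_{[0,\infty)}\omega_m(\xi t)\,\mat F(\dd\xi),\qquad \mat F\text{ a mixing measure}.
\]
These are the models that \cite[Section 4]{F} uses on trees with at most $2m$ leaves. We rely on two known facts.
\begin{description}
\item[(L1)] A continuous function $f$ belongs to $\Lambda_m^1$ if and only if $f(\|x-y\|_1)$ is positive semidefinite on $\R^m$. This is due to Cambanis, Keener and Simons \cite{CKS}; the above form of $\omega_m$ is Gneiting's \cite[Theorem 2.1]{G}.
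\item[(L2)] If $f$ is continuous on $[0,\infty)$, tends to zero at infinity and has a convex derivative of order $2m-2$ on $(0,\infty)$, then $f\in\Lambda^1_m$ \cite[Theorem 3.2]{G}. In particular, $(1-t)_+^\nu\in\Lambda_m^1$ for $\nu\ge2m-1$.
\end{description}

\section{General Results}\label{sec:res}
\subsection{Stability of the exponential kernel}
For $f\in C^3[0,\infty)$, put
\[
\tn f=\max_{0\le j\le3}\ \sup_{t\ge0}\ (1+t)^5|f^{(j)}(t)|.
\]

\begin{theorem}\label{th:stab}
There is an absolute constant $c_0>0$ with the following property. Let $\mat D$ be an admissible metric on a graph with $N$ edges, and let $\varphi(t)=\ee^{-t}+f(t)$ with $\tn f\le c_0/(pN)$. Then, for every mixing measure $\mat F$, the kernel
\[
\mat K(u,v)=\Big[\int\varphi\big(\xi D_{ij}(u,v)\big)\,F_{ij}(\dd\xi)\Big]_{i,j=1}^p
\]
is positive semidefinite. It is strictly positive definite if $\mat Y$ is invertible and $F_{ii}((0,\infty))>0$ for all $i$.
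\end{theorem}

\subsection{Monotonicity of finite order}
\begin{theorem}\label{th:main}
There is an absolute constant $C_0$ with the following property. Let $\mat D$ be an admissible metric on a graph with $N$ edges, and let $m\ge C_0pN$. Then, for every $\bm\Psi\in\Lambda_m^p$, the mapping
\[
\mat K(u,v)=\big[\Psi_{ij}\big(D_{ij}(u,v)\big)\big]_{i,j=1}^p
\]
is the covariance function of a $p$-variate Gaussian random field on $\G$.
\end{theorem}

By (L2), completely monotone functions belong to every $\Lambda_m^1$. Since the classes $\Lambda_m^p$ contain the scale mixtures of members of $\Lambda_m^1$ against mixing measures, both kernels in \eqref{eq:source} are special cases of Theorem \ref{th:main}.

To state some consequences, fix a smooth function $\zeta$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\varphi_T(t)=\ee^{-t}\zeta(t-T)$. This function equals $\ee^{-t}$ up to $T-1$ and vanishes beyond $T$.

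\begin{corollary}\label{cor}
Let $\mat D$ be admissible, $m=\lceil C_0pN\rceil$ and $\xi>0$. The following kernels are positive semidefinite.
\begin{enumerate}
\item $\psi(\xi g(\mat D))$, whenever $\psi,g:[0,\infty)\to[0,\infty)$ are continuous, of class $C^{2m}$ on $(0,\infty)$, and satisfy $(-1)^j\psi^{(j)}\ge0$ and $(-1)^{j-1}g^{(j)}\ge0$ for $1\le j\le2m$.
\item $\big[\sigma_{ij}\,B(\nu+1,\nu_{ij})\,(1-\xi D_{ij})_+^{\nu+\nu_{ij}}\big]_{i,j=1}^p$, where $B$ is the beta function, $\nu\ge2m-1$, $\nu_{ij}=(\nu_i+\nu_j)/2$ with all $\nu_i>0$, and $[\sigma_{ij}]$ is symmetric and positive semidefinite.
\item $\varphi_T(\xi\mat D)$ for $T\ge\log(pN)+5\log\log(pN)+C_1$, where $C_1$ depends only on $\zeta$.
\end{enumerate}
\end{corollary}
The beta mixture behind the second model is borrowed from the Euclidean setting \cite{DPB}.

\subsection{Exponents larger than one}
When the bridges are correlated, the restriction on $\theta$ in \eqref{eq:source} cannot be relaxed on any graph.

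\begin{proposition}\label{pr:theta}
If $\beta>0$ and $\theta>1$, then $\big[\exp\big(-(D^{\alpha,\beta}_{ij})^\theta\big)\big]_{i,j=1}^p$ is not positive semidefinite.
\end{proposition}

For the resistance metric, it can be relaxed on every graph.

\begin{theorem}\label{th:power}
On a graph with $N$ edges, $d^\theta$ is conditionally negative semidefinite for
\[
0<\theta\le1+\frac1{83N}.
\]
For these $\theta$, the kernel $\int\exp(-\xi d^\theta)\,\mat F(\dd\xi)$ is positive semidefinite for every mixing measure $\mat F$.
\end{theorem}

Exponents above one were obtained for the vertex set of a finite tree by Doust and Weston \cite{DW}, and for finite metric spaces of strict negative type by Li and Weston \cite{LW}. Their bounds depend on the number of points and on the ratios of distances. Theorem \ref{th:power} covers the whole continuum $\G$, allows cycles and does not involve the lengths.

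\section{Optimality}\label{sec:opt}
Stars are the usual source of necessary conditions \cite[Section 5]{AMR}, \cite[Theorem 5.6]{DW}. With the matrix-valued metric, a star with at least $pN/3$ rays arises as a limit on every graph of the following kind.

\begin{theorem}\label{th:opt}
Let $(V,E)$ have $N\ge2$ edges and no vertex of degree two. Call $\varphi$ \emph{valid} if $\varphi(\mat D^{\alpha,0})$ is positive semidefinite for all $\alpha>0$ and all edge lengths.
\begin{enumerate}
\item If $\nu\ge1$ and $(1-t)_+^\nu$ is valid, then $\nu\ge pN/33$.
\item If every member of $\Lambda_m^1$ is valid, then $m\ge pN/66$.
\item If $T\ge2$ and $\varphi_T$ is valid, then $T\ge\log(pN/3)$.
\item If $d^\theta$ is conditionally negative semidefinite for all edge lengths, then $\theta\le1+5/N$.
\end{enumerate}
\end{theorem}

The function $(1-t)_+^{k+1}$ has $k$ continuous derivatives of alternating sign. Hence the order of monotonicity in Corollary \ref{cor} is optimal up to an absolute factor. The threshold for the cut-off $T$ is $(1+o(1))\log(pN)$ as $pN\to\infty$.

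\section{Conclusions}\label{sec:con}
The number $pN$ plays, for the matrix-valued metric on a general graph, the role that the dimension plays for the $\ell_1$ distance. The results have three limits. First, $c_0$ and $C_0$ are effective, but we have not computed them and the proof would give poor values. Second, optimality refers to the worst case over lengths and parameters, so a particular network may admit more. Third, we have not decided which exponents $\theta>1$ are allowed for $\mat D^{\alpha,0}$.

\appendix
\section{Technical Results and Proofs}\label{app:A}

\begin{proof}[Proof of Proposition \ref{pr:adm}]
Let $\tilde\Sig$ and $\tilde{\mat X}$ be the diagonal and off-diagonal blocks of the vertex covariance matrix in \cite{F}. By \cite[Propositions 6 and 8]{F}, $\mat D^{\alpha,\beta}$ has the required form with $\mat Y=\tilde\Sig-\tilde{\mat X}$. By \cite[Lemma A.5]{F}, this covariance matrix is the Moore--Penrose inverse of the precision matrix. On the invariant subspace $\one_p^\perp\otimes\R^n$ the two act as $\mat I\otimes\mat Y$ and $\mat I\otimes(\mat Q+\alpha\mat I)$. On an eigenvector of $\mat L$ with eigenvalue $l$, the matrix $\mat Q+\alpha\mat I$ has eigenvalue
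\[
\tfrac12\Big(l+\alpha p+\sqrt{(l-\alpha p)^2+4\alpha l}\Big)\ge\max(l,\alpha p).
\]
All the claims follow.
\end{proof}

\subsection{Comparison with a Sobolev norm}
Define $\kappa=(1+1/\ell)^{1/2}$ on each edge of length $\ell$. Let $\mathcal H$ be the Hilbert space of continuous real functions on $\G$ that are absolutely continuous on the edges and satisfy
\[
\|g\|^2=\sum_e\|g\|_e^2<\infty,\qquad \|g\|_e^2=\int_e\big(|g'|^2+\kappa^2|g|^2\big).
\]
We have
\begin{equation}\label{eq:sup}
\sup_e|g|^2\le\frac1\ell\int_e|g|^2+2\int_e|gg'|\le\|g\|_e^2 .
\end{equation}
For a finitely supported $\mu$, write $\mu(g)=\int g\,\dd\mu$ and $\|\mu\|_*=\sup\{\mu(g):\|g\|\le1\}$.

By \eqref{eq:edge}, $d(s,t)\ge\frac12\min(|s-t|,\ell-|s-t|)$ within an edge. For any $u\in\G$, the set $\{v\in e:d(u,v)\le r\}$ has $d$-diameter at most $2r$, and therefore length at most $8r$. Let $W(r)$ be either $(1+r)^{-2}$ or $\ee^{-r}$. Integrating over level sets gives $\int_eW(d(u,v))\,\dd v\le\min(8,\ell)$, so that
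\begin{equation}\label{eq:schur}
\sup_u\int_\G\kappa(v)^2\,W(d(u,v))\,\dd v\le9N .
\end{equation}

Fix an admissible metric, and put $a(u)=c(u,u)$ and $w=(1+a)^{1/2}$. For $\tau\in[0,1]$, we interpolate between its diagonal and off-diagonal entries:
\begin{equation}\label{eq:h}
h_\tau=d+2\tau c=d_\tau+\tau a(u)+\tau a(v),\qquad d_\tau=d-\tau\gamma_c .
\end{equation}
With $\mat S_\tau=\Sig-\tau\mat Y$ and $\beta_\tau=1-\tau(1-\beta)$, we have
\[
d_\tau(u,v)=(\de_u-\de_v)^\top\mat S_\tau(\de_u-\de_v)+\beta_\tau\gamma_b(u,v).
\]
Here $(1-\tau)\Sig\le\mat S_\tau\le\Sig$ as forms on $\one_n^\perp$, and $1-\tau\le\beta_\tau\le1$. Thus $d_\tau$ is a variogram, and $\ee^{-d_\tau}$ and $\ee^{-h_\tau}$ are positive semidefinite.

\begin{lemma}\label{le:der}
For $\tau\in[0,1]$, we have $h_\tau\ge d/2$ and $h_\tau\ge\tau(a(u)+a(v))$. Away from the vertices and the diagonal,
\[
|\partial_uh_\tau|\lesssim\kappa(u)(1+h_\tau)^{1/2},\qquad
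|\partial_u\partial_vh_\tau|\lesssim\kappa(u)\kappa(v),\qquad |a'|\lesssim\kappa w .
\]
Across the diagonal, $\partial_uh_\tau$ jumps by at most $2$.
\end{lemma}

\begin{proof}
The lower bounds follow from \eqref{eq:h}, since $\gamma_c\le d$ and $\gamma_c\le2(a(u)+a(v))$. Next, $h_\tau$ is a sum of four non-negative terms,
\[
(\de_u-\de_v)^\top\mat S_\tau(\de_u-\de_v)+\tau\de_u^\top\mat Y\de_u+\tau\de_v^\top\mat Y\de_v+\big[b(u,u)+b(v,v)-2\beta_\tau b(u,v)\big].
\]
The vector $\de_u'$ is constant on each edge and orthogonal to $\one_n$. It satisfies $\de_u'^\top\Sig\de_u'=R_e/\ell^2\le\kappa^2$, and the same upper bound holds for $\mat S_\tau$ and $\mat Y$. The Cauchy--Schwarz inequality for these two forms gives the estimates for the first three terms. For the last one, the derivatives of $b(u,u)$ and $b(u,v)$ in $u$ are bounded by $1$, the mixed derivative of $b$ is $-1/\ell$ or $0$, and $\partial_ub$ has a unit jump. The same argument bounds $a'$.
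\end{proof}

\begin{lemma}[Upper bound]\label{le:up}
Let $k$ be a continuous symmetric kernel. Suppose that it is $C^2$ on each closed rectangle $e\times e'$ with $e\ne e'$, and on the two closed triangles into which the diagonal cuts $e\times e$. Suppose also that
\[
|\partial_u^i\partial_v^jk(u,v)|\le A\,\kappa(u)^i\kappa(v)^j\,(1+d(u,v))^{-2},\qquad i,j\in\{0,1\},
\]
and that $\partial_uk$ jumps by at most $A$ across the diagonal. Then $|k[\mu]|\le19NA\|\mu\|_*^2$.
\end{lemma}

\begin{proof}
Let $\chi\in\mathcal H$ represent $\mu$, so that $\|\chi\|=\|\mu\|_*$. The function $U(u)=\mu(k(u,\cdot))$ belongs to $\mathcal H$, and almost everywhere
\[
U(u)=\int(\partial_vk\,\chi'+\kappa^2k\chi)\,\dd v,\qquad
U'(u)=\int(\partial_u\partial_vk\,\chi'+\kappa^2\partial_uk\,\chi)\,\dd v+j(u)\chi'(u),
\]
where the jump $j$ satisfies $|j|\le A$. Now $k[\mu]=\int(U'\chi'+\kappa^2U\chi)$. With $y=|\chi'|+\kappa|\chi|$, this gives
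\[
|k[\mu]|\le A\|\chi\|^2+A\iint\frac{y(u)\kappa(v)\cdot y(v)\kappa(u)}{(1+d(u,v))^2}\,\dd u\,\dd v .
\]
By Cauchy--Schwarz and \eqref{eq:schur}, the double integral is at most $9N\int y^2\le18N\|\chi\|^2$.
\end{proof}

\begin{lemma}[Lower bound]\label{le:low}
For $0\le\tau\le1/2$, we have $\ee^{-d_\tau}[\mu]\gtrsim\|\mu\|_*^2$.
\end{lemma}

\begin{proof}
Let $\mat P$ be the orthogonal projection onto $\one_n^\perp$. Let $\bm X$ be a centred Gaussian vector in $\R^V$ with covariance $2\mat P\mat S_\tau\mat P+\mat I-\mat P$. Since $2\mat S_\tau\ge\Sig$ on $\one_n^\perp$, its precision matrix $\bm\Theta$ satisfies $\bm\Theta\le\mat L+\mat I$. Let $B$ be an independent centred Gaussian field with covariance $2\beta_\tau b$. Put
\[
Z(u)=\de_u^\top\bm X+B(u),\qquad A=\int\ee^{\ii Z}\dd\mu .
\]
Then $\E\,\ee^{\ii(Z(u)-Z(v))}=\ee^{-d_\tau(u,v)}$ and $\E|A|^2=\ee^{-d_\tau}[\mu]$. We must show that $\mu(g)^2\lesssim\E|A|^2\,\|g\|^2$ for all $g\in\mathcal H$. We split $g$ as $g_1+g_0$, where $g_0$ vanishes on $V$.

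\smallskip\noindent\emph{Step 1: the vertices.}
In this step, $\partial_v$ denotes differentiation with respect to $X_v$. Put
\[
U_v=g(v)\ee^{-\ii X_v},\qquad W=\sum_{v\in V}\big(U_v(\bm\Theta\bm X)_v-\partial_vU_v\big).
\]
Gaussian integration by parts gives $\E[FW]=\E\sum_vU_v\partial_vF$ for smooth $F$ with polynomially bounded derivatives. Taking $F=\overline W$ and integrating by parts once more, we get
\[
\E|W|^2=\E[\bm U^*\bm\Theta\bm U]+\E\sum_{v,v'}\partial_{v'}U_v\,\partial_v\overline{U_{v'}}
\le\E[\bm U^*\mat L\bm U]+2\sum_vg(v)^2 .
\]
For an edge $e$ with endpoints $v,v'$, we have $d_\tau(v,v')\le\ell$. By \eqref{eq:sup}, its contribution to $\E[\bm U^*\mat L\bm U]$ is
\[
\frac{(g(v)-g(v'))^2+2g(v)g(v')\big(1-\ee^{-d_\tau(v,v')}\big)}{\ell}\le3\|g\|_e^2 .
\]
Also $\sum_vg(v)^2\le2\|g\|^2$. Hence $\E|W|^2\le7\|g\|^2$. Taking $F=\ee^{\ii Z(u)}$ instead gives $\E[FW]=\ii g_1(u)$, where
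\[
g_1(u)=\sum_{v\in V}(\de_u)_v\,g(v)\,\ee^{-d_\tau(u,v)} .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:g1}
\mu(g_1)^2\le7\,\E|A|^2\,\|g\|^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: the norm of $g_1$.}
Fix an edge $e=[0,\ell]$. We have $d_\tau(s,0)=\rho s^2/\ell+\beta_\tau s(1-s/\ell)$ for some $\rho\in[0,1]$, and symmetrically at the other endpoint. Put $y(s)=\exp(-\min(s,\ell-s)/4)$, so that $\int_e\kappa^2y^2\le5$. For either endpoint $v$, the function $y_v=\ee^{-d_\tau(\cdot,v)}$ satisfies
\[
y_v\le y,\qquad |y_v'|\le3y,\qquad 1-y_v\le\min(1,\ell)\qquad\text{on }e.
\]
Together with \eqref{eq:sup}, this gives
\[
|g_1|\le\|g\|_e\,y,\qquad
|g_1'|\le\frac{|g(\ell)-g(0)|}{\ell}+\Big(\frac{2\min(1,\ell)}{\ell}+3y\Big)\|g\|_e .
\]
Thus $\|g_1\|_e\lesssim\|g\|_e$. The function $g_0=g-g_1$ vanishes on $V$ and satisfies $\|g_0\|\lesssim\|g\|$.

\smallskip\noindent\emph{Step 3: the edges.}
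Identify the endpoints of $e$, so that $e$ becomes a circle. There $\ee^{\ii B}$ has the translation invariant second-moment function $k(s)=\exp(-\beta_\tau s(1-s/\ell))$. On $[0,\ell]$,
\[
k''=\big(2\beta_\tau/\ell+\beta_\tau^2(1-2s/\ell)^2\big)k\ge0 .
\]
Put $r=\min(1,\ell)/4$, so that $\kappa^2r\ge1/4$. On $[0,r]$ we have $k\gtrsim1$ and $k''\gtrsim\kappa^2$. For $x\in(2\pi/\ell)\mathbb Z$, let $\hat k(x)=\int_0^\ell k(s)\cos(xs)\,\dd s$. Then $\hat k(0)\gtrsim\kappa^{-2}$. For $x\ne0$, two integrations by parts, as in P\'olya's criterion, give
\[
\hat k(x)=\frac1{x^2}\int_0^\ell k''(s)(1-\cos xs)\,\dd s\gtrsim\frac{\min(1,x^2r^2)}{x^2}\gtrsim\frac1{\kappa^2+x^2}.
\]
The last step holds because $|x|r\ge\pi/2$ if $\ell\le1$, and $r=1/4$ otherwise. Expanding in Fourier series and using Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:circle}
|\sigma(z)|^2\lesssim\E\Big|\int\ee^{\ii B}\dd\sigma\Big|^2\,\|z\|_e^2
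\end{equation}
for all finitely supported complex measures $\sigma$ and complex $H^1$ functions $z$ on the circle.

Let $\mu_e$ be the restriction of $\mu$ to the interior of $e$, and let $A_e=\int\ee^{\ii Z}\dd\mu_e$. Write $\epsilon_v$ for the unit mass at $v$. Conditionally on $\bm X$, apply \eqref{eq:circle} to
\[
\sigma(\dd u)=\ee^{\ii\de_u^\top\bm X}\mu_e(\dd u)-\E[A_e\mid\bm X]\,\epsilon_0(\dd u),\qquad z(u)=g_0(u)\,\ee^{-\ii\de_u^\top\bm X}.
\]
Since $B$ and $g_0$ vanish at the endpoints, the result is
\[
|\mu_e(g_0)|\lesssim\Var(A_e\mid\bm X)^{1/2}\,\Big(1+\frac{(\de_u'^\top\bm X)^2}{\kappa^2}\Big)^{1/2}\|g_0\|_e .
\]
We take expectations and use $\E(\de_u'^\top\bm X)^2\le2\kappa^2$ to get
\[
|\mu_e(g_0)|\lesssim\big(\E\Var(A_e\mid\bm X)\big)^{1/2}\|g_0\|_e .
\]
Given $\bm X$, the $A_e$ are independent and $A-\sum_eA_e$ is constant. Therefore $\sum_e\E\Var(A_e\mid\bm X)\le\E|A|^2$. Summing over the edges gives $\mu(g_0)^2\lesssim\E|A|^2\|g\|^2$. With \eqref{eq:g1}, this completes the proof.
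\end{proof}

\subsection{Proofs of Theorems \ref{th:stab} and \ref{th:main}}
\begin{proof}[Proof of Theorem \ref{th:stab}]
We first treat the kernel $\varphi(\mat D)$. Its quadratic form at measures $\mu_1,\dots,\mu_p$ with average $\bar\mu$ equals
\[
pK_+[\bar\mu]+\sum_{i=1}^pK_-[\mu_i-\bar\mu],\qquad
K_+=\varphi(d)+(p-1)\varphi(h_1),\quad K_-=\varphi(d)-\varphi(h_1).
\]
It thus suffices to study $K_+$ and $K_-$. By Lemma \ref{le:der} and the chain rule,
\begin{equation}\label{eq:chain}
\big|\partial_u^i\partial_v^j\{f^{(l)}(h_\tau)\}\big|\lesssim\tn f\,\kappa(u)^i\kappa(v)^j(1+h_\tau)^{-4},\qquad i,j,l\in\{0,1\}.
\end{equation}
The jump of $\partial_u\{f^{(l)}(h_\tau)\}$ across the diagonal is $\lesssim\tn f(1+h_\tau)^{-4}$.

\smallskip\noindent\emph{The kernel $K_+$.}
Since $h_\tau\ge d/2$, Lemma \ref{le:up} applies to $f(h_0)=f(d)$ and to $f(h_1)$, with $A\lesssim\tn f$. We discard the positive semidefinite term $(p-1)\ee^{-h_1}$ and apply Lemma \ref{le:low} to $\ee^{-d}$. For absolute constants $c_1,C_2>0$, this gives
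\[
K_+[\mu]\ge\big(c_1-C_2\,pN\tn f\big)\|\mu\|_*^2 .
\]
So $K_+$ is strictly positive definite when $c_0$ is small.

\smallskip\noindent\emph{The kernel $K_-$.}
This kernel degenerates as $c\to0$, so we factor out $c$:
\begin{equation}\label{eq:factor}
K_-(u,v)=-2c(u,v)\int_0^1\varphi'(h_\tau)\,\dd\tau=\frac{2c(u,v)}{w(u)w(v)}\,\big(H_0-H_1\big)(u,v),
\end{equation}
where
\[
H_0=w(u)w(v)\int_0^1\ee^{-h_\tau}\dd\tau,\qquad H_1=w(u)w(v)\int_0^1f'(h_\tau)\,\dd\tau .
\]
By Lemma \ref{le:der}, we have $|w'|\lesssim\kappa\le\kappa w$ and
\[
w(u)w(v)\int_0^1\frac{\dd\tau}{(1+h_\tau)^4}
\le\frac{4\,w(u)w(v)}{(1+d)^2}\int_0^1\frac{\dd\tau}{(1+\tau a(u)+\tau a(v))^2}\le\frac4{(1+d)^2}.
\]
The last step uses $w(u)w(v)\le1+a(u)+a(v)$. Hence \eqref{eq:chain} and Lemma \ref{le:up} give
\begin{equation}\label{eq:H1}
|H_1[\mu]|\lesssim N\tn f\,\|\mu\|_*^2 .
\end{equation}

To bound $H_0$ from below, put $\rho_\tau=w\,\ee^{-\tau a}$. By \eqref{eq:h} and Lemma \ref{le:low},
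\[
H_0[\mu]=\int_0^1\ee^{-d_\tau}[\rho_\tau\mu]\,\dd\tau\gtrsim\int_0^{1/2}\|\rho_\tau\mu\|_*^2\,\dd\tau .
\]
The function $M=\int_0^{1/2}\rho_\tau^2\,\dd\tau=(1+a)(1-\ee^{-a})/(2a)$ takes values in $[1/2,1]$. Moreover,
\[
\rho_\tau'=a'\Big(\frac1{2w^2}-\tau\Big)\rho_\tau,\qquad
\int_0^{1/2}\tau^2\rho_\tau^2\,\dd\tau\le\ee\,w^2\int_0^\infty\tau^2\ee^{-2\tau w^2}\dd\tau\lesssim w^{-4}.
\]
Since $|a'|\lesssim\kappa w$, it follows that $\int_0^{1/2}(\rho_\tau')^2\dd\tau\lesssim\kappa^2$, and hence $|M'|\lesssim\kappa$. For $g\in\mathcal H$, the functions $g_\tau=\rho_\tau g/M$ therefore satisfy $\int_0^{1/2}\|g_\tau\|^2\dd\tau\lesssim\|g\|^2$. We also have $\mu(g)=\int_0^{1/2}(\rho_\tau\mu)(g_\tau)\,\dd\tau$. Cauchy--Schwarz now gives
\[
H_0[\mu]\gtrsim\|\mu\|_*^2 .
\]
By \eqref{eq:H1}, $H_0-H_1$ is strictly positive definite when $c_0$ is small.

We use the Schur product theorem in the following form: for positive semidefinite matrices, $\mat A\circ\mat B\ge\lambda_{\min}(\mat A)\operatorname{diag}(\mat B)$. Applied to \eqref{eq:factor}, it shows that $K_-$ is positive semidefinite. If $\mat Y$ is invertible, then $a>0$ and $K_-$ is strictly positive definite.

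\smallskip\noindent\emph{Mixtures.}
For $\xi>0$, the mapping $\xi\mat D$ is an admissible metric on the graph with lengths $\xi\ell(e)$, with matrix $\xi\mat Y$. The above conclusions thus hold for $\varphi(\xi\mat D)$. For $\xi=0$, note that $\varphi(0)>0$. Finally, $\mat F$ has a positive semidefinite density with respect to its trace. We apply the same form of the Schur product theorem to $\varphi(\xi\mat D)$ and this density, and integrate. Both assertions follow.
\end{proof}

\begin{lemma}\label{le:omega}
Let $\Phi$ have density proportional to $\cos^{m-2}\vartheta$ on $(-\pi/2,\pi/2)$. Then $\omega_m(t)=\E\exp(-t\ee^{\ii\Phi})$. For $m\ge10$, we have $\tn{\omega_m-\ee^{-t}}\lesssim1/m$.
\end{lemma}

\begin{proof}
Let $y(t)=\E\exp(-t\ee^{\ii\Phi})$. Substituting $z=\ee^{\ii\vartheta}$ shows that $y^{(m-1)}(t)$ is a constant multiple of
\[
\int\ee^{-tz}(1+z^2)^{m-2}\,\dd z,
\]
taken along the right half of the unit circle. The integrand is entire, so the path can be moved to the segment $[-\ii,\ii]$. This produces the integral in the definition of $\omega_m$. By dominated convergence, $y$ and its derivatives vanish at infinity. As $y(0)=1$, we conclude that $y=\omega_m$.

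For $j\le3$, let $G(\vartheta)=\partial_t^j\exp(-t\ee^{\ii\vartheta})$. Then $|G''(\vartheta)|\lesssim(1+t)^2\ee^{-t\cos\vartheta}$. Since $\E\Phi=0$, Taylor's formula gives
\[
(1+t)^5\,|\E G(\Phi)-G(0)|\lesssim\E\big[\Phi^2(1+t)^7\ee^{-t\cos\Phi}\big]\lesssim\frac{\int\vartheta^2\cos^{m-9}\vartheta\,\dd\vartheta}{\int\cos^{m-2}\vartheta\,\dd\vartheta}.
\]
The numerator is $\lesssim m^{-3/2}$ because $\cos\vartheta\le\ee^{-\vartheta^2/2}$. The denominator is $\gtrsim m^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
If $C_0$ is large, Lemma \ref{le:omega} gives $\tn{\omega_m-\ee^{-t}}\le c_0/(pN)$. Apply Theorem \ref{th:stab} with $\varphi=\omega_m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
1. The function $g$ is concave and non-decreasing, so it is either identically zero or positive on $(0,\infty)$. The first case is trivial. In the second, Fa\`a di Bruno's formula shows that $f=\psi(\xi g)$ satisfies $(-1)^jf^{(j)}\ge0$ for $j\le2m$. By (L2), $f-f(\infty)\in\Lambda_m^1$. Hence $f\in\Lambda_m^1$, and Theorem \ref{th:main} applies with $\Psi_{ij}=f$.

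2. We have
\[
B(\nu+1,\nu_{ij})(1-t)_+^{\nu+\nu_{ij}}=\int_0^1(1-t/x)_+^\nu\,x^\nu(1-x)^{\nu_{ij}-1}\dd x ,
\]
and the matrix $[\sigma_{ij}(1-x)^{\nu_{ij}}]$ is positive semidefinite. By (L2), the model belongs to $\Lambda_m^p$.

3. We have $\tn{\varphi_T-\ee^{-t}}\le C_\zeta(1+T)^5\ee^{-T}$. If $C_1$ is large, this is at most $c_0/(pN)$ in the stated range, and Theorem \ref{th:stab} applies.
\end{proof}

\subsection{Powers of the metric}
\begin{proof}[Proof of Proposition \ref{pr:theta}]
Put $\psi(t)=\exp(-t^\theta)$, and suppose that a field $\bm Z$ has covariance $\psi(\mat D^{\alpha,\beta})$. Within an edge, $D_{12}(s,t)$ is $\beta|s-t|$ plus a polynomial, and $D_{12}(s,s)>0$ by Proposition \ref{pr:adm}. The increments of $Z_1$ and $Z_2$ over $[s,s+x]$ therefore have covariance $2\beta|\psi'(D_{12}(s,s))|\,x+O(x^2)$. Their variances are $O(x^\theta)$. This contradicts the Cauchy--Schwarz inequality as $x\downarrow0$.
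\end{proof}

For a continuous, piecewise smooth function $g$, let $\Delta g$ be the measure $g''\dd u$ plus, at each point, an atom equal to the sum of the outgoing derivatives of $g$. Then $\int g_1\,\dd\Delta g_2=-\int g_1'g_2'$. We use the formula of Chinburg and Rumely \cite{CR} (see also \cite{BF}): for every $v\in\G$,
\begin{equation}\label{eq:can}
\Delta d(\cdot,v)=2\epsilon_v-2\mu_{\rm can},\qquad
\mu_{\rm can}=\varrho\,\dd u+\sum_{x\in V}\Big(1-\frac{\deg x}2\Big)\epsilon_x ,
\end{equation}
with $\varrho$ as in \eqref{eq:edge}. Define
\[
\mm=\kappa^2\dd u+\sum_{x\in V}(\deg x)\,\epsilon_x,\qquad \mathcal Lg=-\Delta g+g\,\mm .
\]

\begin{lemma}\label{le:energy}
If $\mu$ is finitely supported and $\mathcal L\chi=\mu$, then
\[
\ee^{-d}[\mu]\le2\mu(\chi)+166N\int\chi^2\dd\mm .
\]
\end{lemma}

\begin{proof}
Let $K=\ee^{-d}$, and let $r_1$ and $r_2$ be the densities of $\dd u$ and $\mu_{\rm can}$ with respect to $\mm$. By \eqref{eq:can},
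\begin{equation}\label{eq:LK}
\mathcal LK(\cdot,v)=2\epsilon_v+K(u,v)\,j_u(v)\,\mm(\dd u),\qquad
j_u(v)=1-2r_2(u)-r_1(u)\big(\partial_ud(u,v)\big)^2 .
\end{equation}
Inside the edges, $r_1,r_2\ge0$, $r_1+r_2\le1$ and $|\partial_ud|\le1$. At the vertices, $r_1=0$ and $|r_2|\le1/2$. Hence $|j_u|\le2$.

If $u$ is a vertex, then $j_u$ is constant. Otherwise, let $u$ have coordinate $s$ in an edge $e$, and put $y(v)=\partial_ud(u,v)$. By \eqref{eq:can}, $\Delta y=0$ away from $u$. By \eqref{eq:edge}, $y(t)^2=(1-2\varrho|s-t|)^2$ on $e$. So $y^2$ is continuous on $\G$, and
\[
\Delta(y^2)=2(y')^2\dd v-8\varrho\,\epsilon_u .
\]
We have $y'=2\varrho$ on $e$ and $y'=-2\de_u'^\top\Sig\de_v'$ elsewhere. Thus $|y'|\le2(\ell\ell')^{-1/2}$ on an edge of length $\ell'$. Since $r_1(u)=\ell/(1+\ell)$, we obtain
\[
|\Delta j_u|\le8\epsilon_u+8\mm,\qquad |j_u'|\le2(\ell')^{-1/2}\le\kappa^2 .
\]
Write $K_u=K(u,\cdot)$. Then $|K_u'|\le K_u$, and $|\mathcal LK_u|\le2\epsilon_u+2K_u\mm$ by \eqref{eq:LK}. For every $u$, the product rule gives
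\[
|\mathcal L(K_uj_u)|=\big|j_u\mathcal LK_u-K_u\Delta j_u-2j_u'K_u'\,\dd v\big|\le12\,\epsilon_u+14\,K_u\mm .
\]
Using \eqref{eq:LK} and the symmetry of $\mathcal L$, once in each variable, we find
\begin{align*}
K[\mu]&=2\mu(\chi)+\int\chi(u)\Big(\int\chi\,\dd\mathcal L(K_uj_u)\Big)\mm(\dd u)\\
&\le2\mu(\chi)+12\int\chi^2\dd\mm+14\iint|\chi(u)\chi(v)|\,K(u,v)\,\mm(\dd u)\mm(\dd v).
\end{align*}
By \eqref{eq:schur}, $\int K_u\,\dd\mm\le9N+2N$. The double integral is therefore at most $11N\int\chi^2\dd\mm$, and $12+154N\le166N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}]
The case $\theta\le1$ is classical. Let $\theta=1+\eta$ with $0<\eta\le1/(83N)$, and let $\mu(\G)=0$. For $\lambda>0$, put
\[
\mm_\lambda=\Big(\lambda+\frac1\ell\Big)\dd u+\sum_{x\in V}(\deg x)\epsilon_x,\qquad
J(\lambda)=\max_{g\in\mathcal H}\Big\{2\mu(g)-\int(g')^2-\lambda\int g^2\dd\mm_\lambda\Big\}.
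\]
The quadratic form is coercive and polynomial in $\lambda$, so $J$ is smooth. The maximiser $\chi_\lambda$ solves $-\Delta\chi_\lambda+\lambda\chi_\lambda\mm_\lambda=\mu$. Moreover,
\[
J(\lambda)=\mu(\chi_\lambda),\qquad -J'(\lambda)=\int\chi_\lambda^2\dd\mm_\lambda+\lambda\int\chi_\lambda^2\,\dd u\ge\int\chi_\lambda^2\dd\mm_\lambda .
\]
On the graph with lengths $\lambda\ell(e)$, the measure $\mm$ becomes $\mm_\lambda$ and the solution of $\mathcal L\chi=\mu$ is $\lambda\chi_\lambda$. Lemma \ref{le:energy} then gives
\begin{equation}\label{eq:J}
\ee^{-\lambda d}[\mu]\le2\lambda J(\lambda)-166N\lambda^2J'(\lambda).
\end{equation}

By \eqref{eq:can}, the function $\chi_0=-\frac12\int d(\cdot,v)\mu(\dd v)$ solves $-\Delta\chi_0=\mu$. It attains the maximum for $\lambda=0$, which is $J_0=-d[\mu]/2$. Using $g=0$ and $g=\chi_0$ as competitors shows that $0\le J_0-J(\lambda)=O(\min(1,\lambda))$. Hence
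\[
I=\int_0^\infty(J_0-J(\lambda))\lambda^{-1-\eta}\dd\lambda
\]
is finite and non-negative. By Tonelli's theorem, $\int_0^\infty(-J'(\lambda))\lambda^{-\eta}\dd\lambda=\eta I$.

Now $t^\theta=c_\theta\int_0^\infty(\ee^{-\lambda t}-1+\lambda t)\lambda^{-2-\eta}\dd\lambda$ with $c_\theta>0$. By \eqref{eq:J},
\[
d^\theta[\mu]=c_\theta\int_0^\infty\big(\ee^{-\lambda d}[\mu]-2\lambda J_0\big)\lambda^{-2-\eta}\dd\lambda\le c_\theta\,(-2+166N\eta)\,I\le0 .
\]
The last assertion follows from Schoenberg's theorem \cite{S}, by which $\exp(-\xi d^\theta)$ is positive semidefinite, and from the Schur product theorem.
\end{proof}

\subsection{Optimality}
\begin{proof}[Proof of Theorem \ref{th:opt}]
The vertices that are not leaves have degree at least three, so there are at most $2N/3$ of them. They induce a connected subgraph and meet every edge. Choose a spanning tree of this subgraph and one of its vertices $o$. Call the remaining $q$ edges of the graph \emph{long}. Then $q\ge N/3+1$.

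Fix $t>0$ and $L>t$. Give the edges of the tree length $1/L$, and the long edges length $L$. On each long edge $e$, let $u_e$ be at arc length $t$ from an endpoint that is not a leaf. The metric $d$ lies between $\gamma_b$ and the shortest-path distance. Hence, as $L\to\infty$,
\[
d(o,u_e)\to t,\qquad d(u_e,u_{e'})\to2t\quad(e\ne e'),\qquad 2b(u_e,u_e)\to2t .
\]
Let also $\alpha\to\infty$, so that $\mat Y\to\mat 0$ by Proposition \ref{pr:adm}. For the metric $\mat D^{\alpha,0}$, the $pq$ points $(u_e,i)$ are then, in the limit, at distance $t$ from $(o,1)$ and at distance $2t$ from each other.

Let $\varphi$ be continuous and valid, with $\varphi(0)=1$. Give weight $1/(pq)$ to each $(u_e,i)$ and weight $-\varphi(t)$ to $(o,1)$. Positive semidefiniteness gives, in the limit,
\begin{equation}\label{eq:star}
pq\,\big(\varphi(t)^2-\varphi(2t)\big)\le1-\varphi(2t).
\end{equation}

1. Take $\varphi(t)=(1-t)_+^\nu$ and $t=1/(2\nu)$. By convexity,
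\[
\varphi(t)^2-\varphi(2t)=(1-2t+t^2)^\nu-(1-2t)^\nu\ge\nu t^2(1-2t)^{\nu-1}\ge\frac1{4\ee\nu}.
\]
Then \eqref{eq:star} gives $\nu\ge pN/(12\ee)\ge pN/33$.

2. By (L2), part 1 applies with $\nu=2m-1$.

3. For $t=T/2$, we have $\varphi_T(t)=\ee^{-T/2}$ and $\varphi_T(2t)=0$. Then \eqref{eq:star} gives $\ee^T\ge pq$.

4. Give weight $1$ to each $u_e$ and weight $-q$ to $o$. In the limit, $q(q-1)(2t)^\theta\le2q^2t^\theta$. Hence
\[
\theta-1\le\log_2\frac q{q-1}\le\frac3{N\log2}<\frac5N .\qedhere
\]
\end{proof}

\section{A Worked Example}\label{app:B}
This example shows that Theorem \ref{th:main} cannot be explained by an embedding. Let $\G$ be a triangle with edges of length one. Then $R_e=2/3$, and $d(s,t)=|s-t|-(s-t)^2/3$ within an edge.

The function $x-x^2/3$ is strictly increasing and strictly concave on $[0,1/2]$. So any three distinct points of the segment $[0,1/2]$ satisfy all three triangle inequalities strictly. On the other hand, every infinite sequence in $\R^m$ has a subsequence that is monotone in each coordinate. Any three terms of such a subsequence give equality in a triangle inequality for the $\ell_1$ distance. Therefore $(\G,d)$ embeds isometrically in no finite-dimensional $\ell_1$ space.

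By \eqref{eq:edge}, the same argument applies to half of any edge with $\varrho>0$, that is, of any edge lying on a cycle. Nevertheless, on the triangle, every member of $\Lambda_m^p$ with $m\ge3C_0p$ yields a covariance function when composed with $\mat D^{\alpha,\beta}$, for all $\alpha$ and $\beta$.

\end{document}
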